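# How Many Samples Does Optimistic Sampling Need? Nearly Tight Bounds for MNL Bandits with Adaptive Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the multinomial logit (MNL) contextual bandit with $N$ items, $d$-dimensional features, $T$ rounds and constant assortment size. Contexts may depend on the unknown parameter and on past feedback. The optimistic sampling method of Oh and Iyengar scores every item with $M$ sampled parameters and keeps each item's largest score. We determine how far this approach can be improved.

Let $\ell=\min\{d,\log N\}$ and suppose $\ell\gtrsim M+\log T$. We prove that every policy that scores the current items with at most $M$ parameter vectors per round, and reads the full features of at most $e^{\ell/2}$ of them, has worst-case regret
$$\Omega\Big(\min\Big\{T,\ d\sqrt{T\ell/(M+\log T)}\Big\}\Big).$$
The vectors may be chosen adaptively, and the scores may be combined by any rule. For $M\gtrsim\log T$, averaging a constant fraction of each item's largest scores attains this bound within a factor $\mathcal O(\log T)$. For the rule that keeps only the largest score, the bound holds with $\log M$ in place of $M$, and is nearly tight for $M\gtrsim\log^2T$. Hence, when $N\ge e^d$ and $d^3\le T\le\mathrm{poly}(d)$, regret $\widetilde{\mathcal O}(d\sqrt T)$ takes $\widetilde\Theta(d)$ samples per round with the best rule and $\exp(\widetilde\Theta(d))$ with the maximum.

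## 1 Introduction

In the MNL contextual bandit, an agent repeatedly offers at most $K$ of $N$ items and observes which one the user picks. Utilities are linear in $d$-dimensional features that change between rounds. Upper confidence bound (UCB) methods achieve $\widetilde{\mathcal O}(d\sqrt T)$ regret by evaluating a quadratic form for every item [5, 6]. Thompson sampling (TS) needs only one inner product per item and sample, but its worst-case guarantee is $\widetilde{\mathcal O}(d^{3/2}\sqrt T)$ [1].

Oh and Iyengar [1] obtain that guarantee through *optimistic sampling*. They draw $M=\mathcal O(1+\log K)$ parameters, compute the $N\times M$ table of sampled utilities, and optimize the assortment using the maximum of each row. This design leaves much room for change. One could draw more samples, use another distribution, or choose each sample after seeing the earlier columns. One could also replace the maximum, or compute exact confidence bounds for a shortlist of promising items.

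In this paper we bound the benefit of all these changes together. We allow contexts that depend on the parameter and on past feedback, and we cap the number of samples in each round. Write $\ell=\min\{d,\log N\}$. For constant $K$, and ignoring the trivial ceiling $T$ on the regret, our results are as follows.

(a) If $\ell\gtrsim M+\log T$, every policy with $M$ samples and a shortlist of at most $e^{\ell/2}$ items per round has regret $\Omega(d\sqrt{T\ell/(M+\log T)})$ (Theorem 1). This is our main result. It places no limit on computation or memory.

(b) Suppose a policy averages the $k$ largest entries of each row, so that $k=1$ is optimistic sampling. Then $M$ can be replaced in (a) by $\Lambda=k\log(eM/k)$, provided $\ell\gtrsim\Lambda+\log(dT)$ (Theorem 2).

(c) With Gaussian samples, $M\ge36k$ and $\sqrt{Mk}\gtrsim\log T$, this averaging rule attains (b) up to logarithmic factors (Theorem 3). With $k=\lfloor M/36\rfloor$ it attains (a).

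On large item sets, the additional $\sqrt d$ in [1] is therefore unavoidable for any policy that sees so few scores per item. More samples reduce it at rate $\sqrt M$ under the best rule, but only at rate $\sqrt{\log M}$ under the maximum.

## 2 Related Work

For MNL contextual bandits, [4] prove an $\Omega(d\sqrt T/K)$ lower bound, and [5, 6] give polynomial-time UCB methods with $\widetilde{\mathcal O}(d\sqrt T)$ regret for constant $K$. The rate in [1] equals that of linear TS [2, 3]. The sampling radius in Lemma 10 of [1] already scales with $\sqrt\ell$. For linear bandits, [11] use a maximum over random regressors, obtain $\widetilde{\mathcal O}(d\sqrt{T\log N})$ regret, and ask whether the dependence on $\log N$ can be removed.

The closest lower bound is that of Hamidi and Bayati [7], who show that linear TS without variance inflation can have linear regret. We take from them the idea of aligning a good action with the current estimation error. Their result concerns one sampler, as does the lower bound for tempered posteriors in [8]. The bound on ensemble size in [9] concerns the number of stored models. Jin [10] studies adaptive action sets with fully visible features, and also hides the good action at a random index. We know of no earlier regret lower bound that covers arbitrary samples and arbitrary rules for combining them.

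Two positive results mark the limits of our setting. Gopalan [12] achieves $\mathcal O(d\sqrt T)$ regret with one sample per round for linear bandits with a *fixed* action set. Feel-Good TS [13] achieves $\widetilde{\mathcal O}(d\sqrt T)$ regret for linear bandits with changing sets, but its sampling distribution uses the unplayed actions of earlier rounds.

Several of our tools are borrowed. Hiding a long vector behind a ball is classical in oracle lower bounds for convex bodies [14]. Gaussian likelihood ratios for adaptive matrix–vector queries appear in [15], and our posterior variance bound is the van Trees argument [16]. The upper bound uses restricted monotonicity [17], the elliptical potential [18], and centered features as in [6]. Its case $k=1$ follows the reasoning of [1, 11].

## 3 Problem Formulation

### 3.1 Notations

We write $\|x\|$ for the Euclidean norm, $\|x\|_W=\sqrt{x^\top Wx}$, and $\mathrm{TV}$ for total variation distance. The letters $c$ and $C$ denote positive universal constants whose values may change between statements. Throughout,
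$$\ell=\min\{d,\log N\},\qquad \Lambda=k\log(eM/k)\ \ge\ \log\tbinom Mk .$$

### 3.2 MNL Contextual Bandits

In round $t$, item $i\in[N]$ has feature $x_{ti}\in\mathbb R^d$ and revenue $r_{ti}$. The agent offers $S_t\subseteq[N]$ with $|S_t|\le K$. The user's choice $y_t\in S_t\cup\{0\}$ has distribution $p_t(S_t,\theta^*)$, where
$$p_{ti}(S,\theta)=\frac{e^{x_{ti}^\top\theta}}{v_0+\sum_{j\in S}e^{x_{tj}^\top\theta}},\qquad p_{t0}(S,\theta)=\frac{v_0}{v_0+\sum_{j\in S}e^{x_{tj}^\top\theta}}.$$
The weight $v_0\in[1,K]$ of the outside option is known, and the model of [1] has $v_0=1$. We set $x_{t0}=0$ and $r_{t0}=0$.

Let $R_t(S,\theta)=\sum_{i\in S}r_{ti}p_{ti}(S,\theta)$, and let $S_t^*$ maximize $R_t(\cdot,\theta^*)$. The regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\big[R_t(S_t^*,\theta^*)-R_t(S_t,\theta^*)\big].$$

An *instance* is a parameter $\theta^*$ together with a possibly randomized rule that generates each round's features and revenues. The rule may use $\theta^*$, the features of previously offered items, and previous choices. It does not see the agent's random draws.

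### 3.3 Assumptions

**Assumption 1.** *In every instance, $\|\theta^*\|\le1$, $\|x_{ti}\|\le1$ and $r_{ti}\in[0,1]$.*

We restrict only how a policy accesses the items.

**Definition 1.** An *$M$-sample policy with shortlist size $L$* sees the revenues at the start of round $t$. It then makes the following queries, adaptively and in any order:

- at most $M$ *sample queries*, in which it chooses any $\theta\in\mathbb R^d$ and receives $(x_{ti}^\top\theta)_{i\in[N]}$;
- at most $L$ *item queries*, in which it chooses $i\in[N]$ and receives $x_{ti}$.

It offers an assortment of queried items and observes $y_t$. Queries refer to the current round only. The policy may randomize and may remember everything it has seen.

Both algorithms of [1] are of this form with $L=K$. UCB methods are $d$-sample policies, since $d$ sample queries reveal all the features.

## 4 Lower Bound for All $M$-Sample Policies

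**Theorem 1.** *Suppose $\ell\ge C(M+\log(2KT))$ and $K\le L\le e^{\ell/2}$. For every $M$-sample policy with shortlist size $L$, there is an instance with all revenues equal to $1$ on which*
$$\mathcal R(T)\ \ge\ c\,\frac{v_0}{K}\,\min\left\{T,\ d\sqrt{\frac{T\,\ell}{M+\log T}}\right\}.$$

Take constant $K$, $N\ge e^d$ and $d^3\le T\le e^{cd}$. Theorem 1 then gives $\Omega(d^{3/2}\sqrt{T/\log T})$ regret whenever $M=\mathcal O(\log T)$. In this regime, no choice of estimator, sampling distribution or selection rule improves the worst-case bound of [1] by more than logarithmic factors.

The hard instance has many short random items, of length about $\rho=\sqrt{(M+\log T)/\ell}$. In each round, $K$ of them are shifted by a vector of constant length along $\theta^*-m_t$, where $m_t$ is the posterior mean.

The policy cannot aim its samples at its own estimation error. The span of the samples therefore captures only about an $M/d$ fraction of the squared shift, and $e^{\Omega(\ell)}$ random rows suffice to conceal a change of that size. The policy ends up offering only short items, which are too uninformative to learn a parameter of norm $B\approx d/(\rho\sqrt T)$. It loses order $B$ in utility in every round. The proof is in Appendices A and B.

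## 5 Worst-Case Regret of Optimistic Sampling

The row maximum uses the table much less efficiently than Theorem 1 allows. We show this for a family of rules that contains it.

**Definition 2.** A *top-$k$ policy* draws $\widetilde\theta_t^{(1)},\dots,\widetilde\theta_t^{(M)}$ from any joint distribution determined by its earlier draws, the previously offered items and their features, and the previous choices. It computes
$$\widetilde u_{ti}=\max_{A\subseteq[M],\,|A|=k}\ \frac1k\sum_{j\in A}x_{ti}^\top\widetilde\theta_t^{(j)},\qquad \widetilde R_t(S)=\frac{\sum_{i\in S}r_{ti}e^{\widetilde u_{ti}}}{v_0+\sum_{i\in S}e^{\widetilde u_{ti}}},\tag{1}$$
and offers a maximizer of $\widetilde R_t$ over $|S|\le K$, with ties broken lexicographically.

Algorithm 2 of [1] is a top-$1$ policy for every sample size, confidence radius and penalty. Their Algorithm 1 is the case $M=k=1$, for every prior.

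**Theorem 2.** *Suppose $\ell\ge C(\Lambda+\log(2dKT))$. For every top-$k$ policy, there is an instance with all revenues equal to $1$ on which*
$$\mathcal R(T)\ \ge\ c\,\frac{v_0}{K}\,\min\left\{T,\ d\sqrt{\frac{T\,\ell}{\Lambda+\log T}}\right\}.$$

For $k=1$ the denominator is $\log(eMT)$. Polynomially many samples therefore leave the power of $d$ unchanged. The proof is in Appendix C.

This does not conflict with the Bayesian bound of [1], whose proof requires the contexts to carry no information about $\theta^*$ beyond the past choices.

## 6 TS-MNL with Top-$k$ Averaging

We now give a policy that matches both lower bounds. It differs from Algorithm 2 of [1] mainly in averaging the top $k$ scores. It also uses a constrained maximum likelihood estimate and a centered design matrix, which keep $K$ out of the leading term.

**Algorithm 1** (TS-MNL with top-$k$ averaging)

1. **Input:** $M,k,T$. Set $W_1=I$, $\beta=17\sqrt{d\log(3T)}$, $\zeta=\sqrt{\tfrac12\log(M/k)}$ and $\alpha=\beta/\zeta$.
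2. **For** $t=1,\dots,T$:
   - Let $\hat\theta_t$ maximize $\sum_{\tau<t}\log p_{\tau y_\tau}(S_\tau,\theta)$ over $\|\theta\|\le1$.
   - Draw $\widetilde\theta_t^{(1)},\dots,\widetilde\theta_t^{(M)}$ independently from $\mathcal N(\hat\theta_t,\alpha^2W_t^{-1})$.
   - Offer the maximizer $S_t$ of $\widetilde R_t$ in (1), and observe $y_t$.
   - Set $W_{t+1}=W_t+G_t$, where $G_t$ is the covariance matrix of $x_{ti}$ when $i\in S_t\cup\{0\}$ is drawn from $\pi_t=p_t(S_t,0)$.

### 6.1 Worst-Case Regret of Top-$k$ Averaging

**Theorem 3.** *Suppose $M\ge36k$ and $\sqrt{Mk}\ge24\log(2KT)$. On every instance, Algorithm 1 satisfies*
$$\mathcal R(T)\le C\big(\Gamma\sqrt T+K\Gamma^2\big),\qquad \Gamma=d\log(2T)\sqrt{1+\frac{\ell+\log T}{\Lambda}}.$$

The proof is in Appendix D. Since $\mathcal R(T)\le T$, the bound is $\mathcal O(\min\{T,\Gamma\sqrt T\})$ for constant $K$. Taking $k=\lfloor M/36\rfloor$ and $k=1$, and comparing with Theorems 1 and 2, gives the following.

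**Corollary 1.** *Let $K$ be constant and $T\ge2$.*

(i) *If $C\log(KT)\le M\le\ell/C$ and $K\le L\le e^{\ell/2}$, the minimax regret of $M$-sample policies is within a factor $\mathcal O(\log T)$ of $\min\{T,\,d\sqrt{T\ell/M}\}$.*

(ii) *If $M\ge C\log^2(KT)$ and $\ell\ge C\log(dKMT)$, the minimax regret of top-$1$ policies is within a factor $\mathcal O(\log^{3/2}T)$ of $\min\{T,\,d\sqrt{T\ell/\log M}\}$.*

Now let $K$ be constant, $N\ge e^d$ and $d^3\le T\le\mathrm{poly}(d)$. By Theorems 1 and 2, regret $\widetilde{\mathcal O}(d\sqrt T)$ requires $M=\widetilde\Omega(d)$ for an arbitrary rule and $\log M=\widetilde\Omega(d)$ for the maximum. By Theorem 3, both orders suffice.

## 7 Discussions

We determined, up to logarithmic factors, how regret depends on the number of samples per round in the ranges of Corollary 1. The rule of [1] is nearly optimal for logarithmically many samples. For larger budgets, averaging a constant fraction of the scores needs exponentially fewer samples to reach the same regret.

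The lower bounds have three limits. First, they use adaptive contexts, and we make no claim for contexts fixed in advance. Second, they do not cover policies that rescore the items of earlier rounds or save samples for later ones. Third, they require $T\le e^{c\ell}$, and a loss polynomial in $d$ requires $\log N$ to be polynomial in $d$.

For growing $K$, the lower bounds match the leading term of Theorem 3 when $v_0=\Theta(K)$. When $v_0=1$, a factor $K$ remains between them.

# Appendices

We use three standard facts.

**(F1)** Let $X$ have density proportional to $e^{-U}$ on $\mathbb R^d$, where $U$ is smooth and $\nabla^2U\succeq\sigma^{-2}I$. For every 1-Lipschitz $f$ and $a\ge0$,
$$\mathrm{Var}f(X)\le\sigma^2,\qquad \mathbb P\big(f(X)>\mathbb Ef(X)+\sigma a\big)\le e^{-a^2/2}$$
[19, Chapters 4 and 5]. In particular, $\mathbb P(\|g\|>\sqrt d+a)\le e^{-a^2/2}$ for $g\sim\mathcal N(0,I_d)$.

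**(F2)** For $z\ge0$, $\mathbb P(\mathcal N(0,1)\ge z)\ge e^{-z^2}/3$. This follows by integrating $e^{-(z+y)^2/2}\ge e^{-z^2-y^2}$ over $y\ge0$.

**(F3)** Suppose two processes have the same initial law. Their TV distance is at most the sum over $t$ of the expected TV distance between their round-$t$ conditional laws, with the expectation taken under the first process. This follows by coupling them maximally, one round at a time.

## A Proof of Theorem 1

### A.1 The Reference and Planted Processes

All revenues equal $1$. Given $\rho\in(0,1/200]$, set
$$B=\min\Big\{\frac12,\ \frac{d}{3\rho\sqrt T}\Big\},\qquad \sigma=\frac B{\sqrt d},\qquad a=\sqrt{2\log(100T)}.$$
Draw $\theta^*\sim\mathcal N(0,\sigma^2I)$. Let $Q_t$ have density proportional to $e^{-U_t}$, where
$$U_t(\theta)=\frac{\|\theta\|^2}{2\sigma^2}-\sum_{\tau<t}\log p_{\tau y_\tau}(S_\tau,\theta).$$
Let $m_t$ be the mean of $Q_t$, and put
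$$\Delta_t=\theta^*-m_t,\qquad h_t=\frac{\Delta_t}{3B}.$$
The vector $m_t$ is a fixed function of the previously offered features and the previous choices.

A *background* consists of features $(z_{ti})_{i\in[N]}$ and a set $J_t$ of $K$ items for each round. These are independent across rounds, and independent of $\theta^*$ and of the policy's random seed. We compare two processes:

- under the *reference* law $\mathbb P_0$, the features are $x_{ti}=z_{ti}$;
- under the *planted* law $\mathbb P_1$, they are $x_{ti}=z_{ti}+\mathbb 1\{i\in J_t\}h_t$.

For now these features may violate Assumption 1. We extend the policy to such inputs in any way that respects its query limits.

The policy's *record* consists of its seed and all the observations it retains, including offered features and choices. Let $\mathcal F_t$ be the record before round $t$, and let $\omega=(\theta^*,\mathcal F_{T+1})$.

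Under $\mathbb P_0$, the parameter affects the record only through the choices. Hence $Q_t$ is the conditional law of $\theta^*$ given $\mathcal F_t$ and the round-$t$ background. Moreover,
$$\nabla^2U_t(\theta)=\sigma^{-2}I+\sum_{\tau<t}\mathrm{Cov}_{i\sim p_\tau(S_\tau,\theta)}(x_{\tau i})\ \succeq\ \sigma^{-2}I,\tag{2}$$
so (F1) applies to $Q_t$.

**Lemma 1.** *Suppose that $a\le\sqrt d/100$, that $\max_{t,i}\|z_{ti}\|\le3\rho$ with probability at least $0.99$, and that the laws of $\omega$ under $\mathbb P_0$ and $\mathbb P_1$ are within TV distance $0.1$. Then some instance satisfying Assumption 1 has*
$$\mathcal R(T)\ge c\,(v_0/K)\min\{T,\ d\sqrt T/\rho\}.$$

### A.2 Hiding One Item

**Lemma 2.** *Fix $\mu\in\mathbb R^d$ and $\eta\ge0$. A deterministic procedure makes a bounded number of sample queries and at most $L$ item queries to vectors $x_1,\dots,x_n$, where $L\ge1$. Let $\Pi$ be the orthogonal projection onto the span of its samples, and suppose that $\|\Pi\mu\|^2\le\eta$ always. Consider two inputs:*

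- *the $x_i$ are i.i.d. $\mathcal N(0,I_d)$;*
- *the same, with $\mu$ added to one uniformly random $x_i$.*

*The two laws of the procedure's record are within TV distance $2(Le^\eta/n)^{1/4}$.*

### A.3 Combining the Results

Set $\rho^2=(M+a^2)/\ell$ and $n=\lfloor e^\ell/(2K)\rfloor$. If the constant $C$ in Theorem 1 is large enough, then $\rho\le1/200$, $a\le\sqrt d/100$ and $n\ge e^\ell/(4K)$.

Form $K$ disjoint blocks of $n$ items. Within the blocks, let $z_{ti}=\rho g_{ti}/\sqrt d$ with independent $g_{ti}\sim\mathcal N(0,I_d)$. All other items have $z_{ti}=0$. The set $J_t$ contains one independent, uniformly random item from each block. By (F1),
$$\mathbb P\big(\max_{t,i}\|z_{ti}\|>3\rho\big)\le Te^\ell e^{-2d}\le Te^{-d}\le0.01.$$

It remains to check the TV condition of Lemma 1. Fix $\theta^*$ and $\mathcal F_t$, so that the policy is deterministic in round $t$. After the features are rescaled by $\sqrt d/\rho$, the shift is $\mu=\Delta_t/(3\rho\sigma)$.

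Define a *truncated* procedure that runs the policy but aborts just before any sample query that would make $\|\Pi\mu\|^2>\ell/4$. Plant the $K$ blocks one at a time. At each step, condition on the other blocks and apply Lemma 2 with $\eta=\ell/4$. The truncated records under $\mathbb P_0$ and $\mathbb P_1$ are then within TV distance
$$\delta=2K\big(4Ke^{-\ell/4}\big)^{1/4}.$$

For any event $E$ of the untruncated record, "$E$ and no abort" is an event of the truncated record. Conditionally on $\theta^*$ and $\mathcal F_t$, therefore,
$$\mathbb P_0(E)-\mathbb P_1(E)\le\mathbb P_0(\text{abort})+\delta .$$
Including $y_t$ does not increase the distance, because its law given $\theta^*$ and the offered features is the same in both processes.

We now average over $\theta^*$. Let $\Pi_t$ project onto the span of the untruncated policy's samples in round $t$. Under $\mathbb P_0$ it is determined by $\mathcal F_t$ and the background. Given these, $\theta^*$ has law $Q_t$. Since $\Pi_t$ has rank at most $M$, (F1) gives $\mathbb E_0\|\Pi_t\Delta_t\|\le\sigma\sqrt M$ conditionally, and hence
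$$\mathbb P_0\big(\|\Pi_t\Delta_t\|>\sigma(\sqrt M+a)\big)\le\frac1{100T}.$$
Outside this event,
$$\|\Pi_t\mu\|^2\le\frac{2(M+a^2)}{9\rho^2}=\frac{2\ell}9<\frac\ell4,$$
so there is no abort.

By (F3), the two laws of $\omega$ are within distance $0.01+T\delta$. This is at most $0.1$ because $\ell\ge C\log(2KT)$. Lemma 1 now proves Theorem 1, since $M+a^2=\mathcal O(M+\log T)$. $\square$

## B Proofs of Lemmas for Theorem 1

### B.1 Proof of Lemma 1

*The posterior error stays large.* Work under $\mathbb P_0$. Condition on a record $\mathcal F_t$ in which every offered feature has norm at most $3\rho$. By (2), for every $\theta$,
$$\mathrm{tr}\,\nabla^2U_t(\theta)\le d/\sigma^2+9\rho^2T\le2d^2/B^2 .$$
Integration by parts under $Q_t$ gives
$$\mathbb E[\Delta_t^\top\nabla U_t(\theta^*)]=d,\qquad \mathbb E\|\nabla U_t(\theta^*)\|^2=\mathbb E\,\mathrm{tr}\,\nabla^2U_t(\theta^*).$$
By Cauchy–Schwarz, $\mathbb E\|\Delta_t\|^2\ge B^2/2$.

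By (F1), $\mathbb E\|\Delta_t\|^2\le B^2$ and $\mathrm{Var}\|\Delta_t\|\le B^2/d\le B^2/100$. Thus $0.7B\le\mathbb E\|\Delta_t\|\le B$. Since $\sigma a\le B/100$, three applications of (F1) show that, with conditional probability at least $1-3/(100T)$,
$$0.69B\le\|\Delta_t\|\le1.01B,\qquad \Delta_t^\top m_t\ge-0.01B\|m_t\|.\tag{3}$$

Let $E$ be the event that (3) holds for all $t\le T$ and that every offered feature has norm at most $3\rho$. This event depends only on $\omega$, and $\mathbb P_0(E)\ge0.96$. Let $E'=E\cap\{\max_{t,i}\|z_{ti}\|\le3\rho\}$. The hypotheses give $\mathbb P_1(E')\ge0.85$.

*The regret on $E'$ is large.* Since $m_1=0$, (3) gives $\|\theta^*\|\le1.01B$ and $\|m_t\|\le2.02B$. Therefore
$$h_t^\top\theta^*=\frac{\|\Delta_t\|^2+\Delta_t^\top m_t}{3B}\ge\frac B9,\qquad \|h_t\|\le0.34 .$$
Every item of $J_t$ has utility at least $B/9-3.03\rho B$. Every offered item has utility at most $3.03\rho B$. These two numbers lie in $[0,1]$ and differ by at least $B/15$.

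The revenue from $K$ items of utility $u$ is $\varphi(u)=Ke^u/(v_0+Ke^u)$. Because $v_0\le K$, on $[0,1]$ we have
$$\varphi'(u)\ge\frac{v_0}K\cdot\frac{e^u}{(1+e^u)^2}\ge\frac{v_0}{6K}.$$
With equal revenues, the expected revenue increases with each utility and with the addition of items. Every round therefore has regret at least $v_0B/(90K)$ on $E'$.

*A valid instance.* Fix a value of $\theta^*$ with $\mathbb P_1(E'\mid\theta^*)\ge0.85$. It necessarily satisfies $\|\theta^*\|\le1$. Use the planted rule with every feature projected onto the unit ball. On $E'$ the projection changes nothing, and elsewhere the regret is nonnegative. Hence $\mathcal R(T)\ge0.85\,Tv_0B/(90K)$. $\square$

### B.2 Proof of Lemma 2

Put $\epsilon=Le^\eta/n$. We may assume $\epsilon\le1$.

*Likelihood ratios.* For $\nu=(\nu_1,\dots,\nu_n)$, let $P_\nu$ be the law of the record when the $x_i\sim\mathcal N(\nu_i,I)$ are independent. We claim that, on records in which no item with $\nu_i\ne0$ is queried,
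$$\frac{dP_\nu}{dP_0}=\prod_i\exp\Big(x_i^\top\Pi\nu_i-\tfrac12\|\Pi\nu_i\|^2\Big).\tag{4}$$

By Gram–Schmidt, we may take the samples to be orthonormal. Consider the components of $x_i-\nu_i$ orthogonal to the samples used so far, for the items not yet queried. By induction on the queries, these are independent standard Gaussians in that subspace, given the record.

A new sample $q$ thus returns independent $\mathcal N(\nu_i^\top q,1)$ scores for those items, and already known scores for the others. It multiplies the likelihood ratio by
$$\prod_i\exp\Big((x_i^\top q)(\nu_i^\top q)-\tfrac12(\nu_i^\top q)^2\Big).$$
An item query with $\nu_i=0$ has the same conditional law under both measures. Multiplying over the queries proves (4). The formula also holds for any stopped version of the procedure.

Let $\mathcal I$ be the set of queried items, and let
$$Z_i=\mathbb 1\{i\notin\mathcal I\}\exp\Big(x_i^\top\Pi\mu-\tfrac12\|\Pi\mu\|^2\Big).$$
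Apply (4) first with shift $\mu$ at both $i$ and $j$, and then with shift $2\mu$ at $i$ alone. This gives
$$E_0[Z_iZ_j]\le1\quad(i\ne j),\qquad E_0[Z_i^2]\le e^\eta.\tag{5}$$

*The shifted item is rarely queried.* Let $P_i$ be the law with shift $\mu$ at $i$ alone. Stop the procedure just before it would query item $i$. The stopped record determines whether $i\in\mathcal I$. Applying (4), (5) and Cauchy–Schwarz to the stopped procedure,
$$P_i(i\in\mathcal I)\le\sqrt{e^\eta P_0(i\in\mathcal I)}.$$
Since $\sum_iP_0(i\in\mathcal I)\le L$, Jensen's inequality gives
$$p:=\frac1n\sum_iP_i(i\in\mathcal I)\le\sqrt\epsilon .$$

*Second moment.* Let $Z=\frac1n\sum_iZ_i$. By (4), $E_0Z=1-p$. By (5), $E_0Z^2\le1+e^\eta/n$. Therefore
$$E_0(1-Z)^2\le2p+e^\eta/n\le3\sqrt\epsilon .$$
For any event $E$, (4) gives $\frac1n\sum_iP_i(E)\ge E_0[Z\mathbb 1_E]$. It follows that
$$P_0(E)-\frac1n\sum_iP_i(E)\le E_0|1-Z|\le2\epsilon^{1/4}.\qquad\square$$

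## C Proof of Theorem 2

We apply Lemma 1 with a deterministic background. Set
$$s^2=2(\Lambda+\log(100T)),\qquad \rho=s/\sqrt\ell,\qquad n=\lfloor e^\ell/(2K)\rfloor .$$
For large $C$ we again have $\rho\le1/200$, $a\le\sqrt d/100$ and $n\ge e^\ell/(4K)$.

*The background.* There exist $g_1,\dots,g_n$ of norm at most $3\sqrt d$ such that
$$\max_ig_i^\top q>\sqrt\ell/2\quad\text{for every unit vector }q.\tag{6}$$

To see this, draw them from $\mathcal N(0,I_d)$. The norm condition fails with probability at most $ne^{-2d}<1/2$. Take a $1/(12\sqrt d)$-net of the sphere with at most $(25\sqrt d)^d$ points. By (F2), the probability that some net point $q$ has $\max_ig_i^\top q<\frac34\sqrt\ell$ is at most
$$(25\sqrt d)^d\exp\big(-e^{7\ell/16}/(12K)\big)<1/2,$$
using $\ell\ge C\log(2dK)$. Passing from the net to the sphere loses at most $1/4$, which proves (6).

Let the first $Kn\le N/2$ items be $K$ copies of each $\rho g_i/\sqrt d$, and call these *decoys*. The remaining background features are zero. Let $J_t$ be the last $K$ items.

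*The planted items are not offered.* The record of a top-$k$ policy consists of its seed, the offered items with their features, and the choices. Thus $\mathcal F_t$ determines the at most $e^\Lambda$ averages $\bar\theta_A=\frac1k\sum_{j\in A}\widetilde\theta_t^{(j)}$.

Let $H=\max_A\|\bar\theta_A\|$. By (F1) and a union bound, with $\mathbb P_0$-probability at least $1-1/(100T)$,
$$\max_Ah_t^\top\bar\theta_A\le\frac{\sigma s}{3B}H=\frac{sH}{3\sqrt d}.\tag{7}$$

With equal revenues, the policy offers $K$ items with the largest $\widetilde u_{ti}$. If $H=0$, it offers the first $K$ items in both processes. If $H>0$, apply (6) in the direction of a longest $\bar\theta_A$. At least $K$ decoys then have $\widetilde u_{ti}>sH/(2\sqrt d)$. Under (7), they strictly outrank every zero item and every planted item.

Consequently, given $\theta^*$ and $\mathcal F_t$ satisfying (7), the two processes offer the same decoys and have the same round-$t$ law. By (F3), the laws of $\omega$ are within TV distance $0.01$. Lemma 1 completes the proof, since $s^2=\mathcal O(\Lambda+\log T)$. $\square$

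## D Proof of Theorem 3

Write $\widetilde\theta_t^{(j)}=\hat\theta_t+\alpha W_t^{-1/2}g_j$, where the $g_j$ are standard Gaussians independent of the past and of the current items. Put $\bar g_A=\frac1k\sum_{j\in A}g_j$. Then $\widetilde u_{ti}=x_{ti}^\top\hat\theta_t+b_t(x_{ti})$, where
$$b_t(x)=\alpha\max_{|A|=k}x^\top W_t^{-1/2}\bar g_A .$$

**Lemma 3.** *With probability at least $1-1/T$, $\|\hat\theta_t-\theta^*\|_{W_t}\le\beta$ for all $t\le T$.*

**Lemma 4.** *Let $\gamma=C\sqrt{1+(\ell+\log T)/\Lambda}\ge1$. Under the conditions of Theorem 3, in each round the following hold with probability at least $1-2/T$:*

(i) *$b_t(x_{ti})\ge\beta\|x_{ti}\|_{W_t^{-1}}$ for all $i\in S_t^*$;*

(ii) *$|b_t(x_{ti})-b_t(x_{tj})|\le\gamma\beta\|x_{ti}-x_{tj}\|_{W_t^{-1}}$ for all $i,j\in[N]\cup\{0\}$.*

Rounds in which either lemma fails contribute at most $3$ to $\mathcal R(T)$. Consider any other round, and write $u_i=x_{ti}^\top\theta^*$ and $R^*=R_t(S_t^*,\theta^*)$.

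*Optimism.* By the definition of $R^*$,
$$\sum_{i\in S_t^*}(r_{ti}-R^*)e^{u_i}=v_0R^*.$$
Every term is nonnegative, since deleting an item with a negative term would increase the revenue. Lemmas 3 and 4(i) give $\widetilde u_{ti}\ge u_i$ on $S_t^*$. Hence $\widetilde R_t(S_t)\ge\widetilde R_t(S_t^*)\ge R^*$.

*Regret in one round.* Let $D_i=\widetilde u_{ti}-u_i$, with $D_0=u_0=0$. Let $V=\mathrm{Var}_{\pi_t}(D)$ and $w_t=\mathrm{tr}(W_t^{-1}G_t)$. Lemmas 3 and 4(ii) give
$$|D_i-D_j|\le2\gamma\beta\|x_{ti}-x_{tj}\|_{W_t^{-1}}.$$
Squaring and averaging over independent $i,j\sim\pi_t$ yields $V\le4\gamma^2\beta^2w_t$.

Suppose first that $V\le1/(2K)$. Each entry of $\pi_t$ is at least $1/(2K)$, so $|D_i-\mathbb E_{\pi_t}D|\le1$ on $S_t\cup\{0\}$. For $\lambda\in[0,1]$, the choice probabilities under the utilities $u+\lambda D$ are therefore at most $e^4\pi_{ti}$. The derivative of the revenue in $\lambda$ is the covariance of $r_{ti}$ and $D_i$ under these probabilities. By Cauchy–Schwarz it is at most $\frac12e^2\sqrt V$. Thus
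$$R^*-R_t(S_t,\theta^*)\le\widetilde R_t(S_t)-R_t(S_t,\theta^*)\le\tfrac12e^2\sqrt V .$$

If instead $V>1/(2K)$, the regret is at most $1\le2KV$. Put $\bar w_t=\min\{1,w_t\}$. Since the regret never exceeds $1$, in both cases it is at most
$$e^2\gamma\beta\sqrt{\bar w_t}+8K\gamma^2\beta^2\bar w_t .$$

*Summation.* We have $\det W_{t+1}\ge(1+w_t)\det W_t$ and $\mathrm{tr}\,G_t\le1$. Hence
$$\sum_t\bar w_t\le2\sum_t\log(1+w_t)\le2\log\det W_{T+1}\le2d\log(1+T/d).$$
By Cauchy–Schwarz,
$$\mathcal R(T)\le3+e^2\gamma\beta\sqrt{2dT\log(1+T/d)}+16K\gamma^2\beta^2d\log(1+T/d),$$
which is the stated bound. $\square$

## E Proofs of Lemmas for Theorem 3

### E.1 Proof of Lemma 3

Let $\psi_t(\theta)=\log(v_0+\sum_{i\in S_t}e^{x_{ti}^\top\theta})$. On the unit ball, $p_{ti}(S_t,\theta)\ge e^{-2}\pi_{ti}$, and so $\nabla^2\psi_t\succeq e^{-2}G_t$. For $\|\theta\|\le1$ this gives
$$\sum_{i\in S_t\cup\{0\}}\sqrt{p_{ti}(S_t,\theta)\,p_{ti}(S_t,\theta^*)}=\exp\Big(\psi_t\big(\tfrac{\theta+\theta^*}2\big)-\tfrac{\psi_t(\theta)+\psi_t(\theta^*)}2\Big)\le\exp\Big(-\frac{\|\theta-\theta^*\|_{G_t}^2}{8e^2}\Big).$$
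Consequently $e^{X_t(\theta)}$ is a nonnegative supermartingale starting at $1$, where
$$X_t(\theta)=\frac12\sum_{\tau<t}\log\frac{p_{\tau y_\tau}(S_\tau,\theta)}{p_{\tau y_\tau}(S_\tau,\theta^*)}+\frac{\|\theta-\theta^*\|_{W_t-I}^2}{8e^2}.$$

Take a $1/T$-net of the unit ball with at most $(3T)^d$ points. By Ville's inequality and a union bound, with probability at least $1-1/T$,
$$X_t(\theta)\le d\log(3T)+\log T\quad\text{for all net points }\theta\text{ and all }t.$$

Let $\theta$ be a net point within $1/T$ of $\hat\theta_t$. Each log-likelihood term is 2-Lipschitz, and $\hat\theta_t$ maximizes the likelihood. The first term of $X_t(\theta)$ is therefore at least $-1$. It follows that $\|\theta-\theta^*\|_{W_t-I}^2\le24e^2d\log(3T)$. Finally,
$$\|\hat\theta_t-\theta^*\|_{W_t}\le\|\hat\theta_t-\theta^*\|+\|\hat\theta_t-\theta\|_{W_t-I}+\|\theta-\theta^*\|_{W_t-I}\le3+14\sqrt{d\log(3T)}\le\beta.\qquad\square$$

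### E.2 Proof of Lemma 4

Condition on the past and on the current items.

(i) For $x\ne0$, the ratio $b_t(x)/(\alpha\|x\|_{W_t^{-1}})$ is the average of the $k$ largest among $M$ independent standard normals. By (F2), the expected number of these normals that are at least $\zeta$ is at least $\sqrt{Mk}/3\ge2k$. By the Chernoff bound, fewer than $k$ of them reach $\zeta$ with probability at most
$$\exp(-\sqrt{Mk}/24)\le1/(KT).$$
Since $\alpha\zeta=\beta$, a union bound over $S_t^*$ proves (i) with probability at least $1-1/T$.

(ii) The function $b_t$ is subadditive, so $b_t(x)-b_t(x')\le b_t(x-x')$. It suffices to bound $q^\top\bar g_A$ for the at most $(N+1)^2$ unit vectors $q$ in the directions $W_t^{-1/2}(x_{ti}-x_{tj})$.

There are at most $e^\Lambda$ sets $A$, and each $\sqrt k\,\bar g_A$ is standard Gaussian. If $\ell=\log N$, a union bound over $q$ and $A$ gives
$$\sqrt k\max_{q,A}q^\top\bar g_A\le\sqrt{2\big(\Lambda+2\log(N+1)+\log T\big)}$$
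with probability at least $1-1/T$. If $\ell=d$, then (F1) gives
$$\sqrt k\max_A\|\bar g_A\|\le\sqrt d+\sqrt{2(\Lambda+\log T)}$$
with the same probability.

In either case, $\max_{q,A}q^\top\bar g_A\le C\sqrt{(\ell+\Lambda+\log T)/k}$. Multiplying by $\alpha=\beta/\zeta$ and using $k\zeta^2\ge\Lambda/4$ proves (ii). $\square$
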